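\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ren}{\mathrm{D}}
\newcommand{\xp}{x^{\mathrm{priv}}}

\title{Differentially Private Nonconvex-Strongly-Concave Minimax Optimization\\ at the Rate of Private Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite sum nonconvex-strongly-concave minimax problems under $(\epsilon,\delta)$-Differential Privacy (DP), with $n$ records, primal dimension $d_1$ and dual dimension $d_2$. Zhang et al.\ (2025) bound the gradient norm of the primal function by $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$, where $d=\max\{d_1,d_2\}$. Later work on bilevel problems gives $\tilde O(d_1/(n\epsilon))$. For bounded, Lipschitz and smooth losses and any compact convex dual domain, we prove the bound
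\[
\tilde O\Big(\frac{d_1^{2/3}}{n\epsilon}+\frac{d_1^{4/3}}{(n\epsilon)^{5/4}}\Big),
\]
which does not involve $d_2$. Its leading term equals the best known rate for private nonconvex minimization and is within a factor $\tilde O(d_1^{1/6})$ of the lower bound. The algorithm runs the exponential mechanism on a sequence of small balls, with a score tilted by a hidden Gaussian linear function of the dual maximizer. It takes time exponential in $d_1$. We also prove the bound $\tilde O((d_1d)^{1/3}/(n\epsilon))$, which improves on Zhang et al.\ whenever $n\epsilon\gg d_1$. With Lipschitz Hessians and an interior maximizer, we obtain $\tilde O(d_1^{1/3}/(n\epsilon)^{2/3})$ in polynomial time.
\end{abstract}

\section{Introduction}
Adversarial generative models, AUC maximization, distributionally robust learning and temporal difference learning all lead to problems of the form $\min_x\max_y \frac1n\sum_i f(x,y;z_i)$. The records $z_i$ are often personal, so one would like to solve these problems under Differential Privacy (DP) \citep{dwork}. When the loss is nonconvex in $x\in\R^{d_1}$ and strongly concave in $y\in\R^{d_2}$ (NC-SC), the usual goal is a point where the primal function $\Phi(x)=\max_y\frac1n\sum_if(x,y;z_i)$ has a small gradient.

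The main theorem of \citet{zhang} gives gradient norm $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$ with $d=\max\{d_1,d_2\}$. \citet{xu} reach the same rate for second-order stationary points. \citet{lowyliu} treat the larger class of bilevel problems, assuming Lipschitz second derivatives and an unconstrained inner problem, and obtain
\begin{equation}\label{eq:LL}
\tilde O\Big(\min\Big\{\frac{d_1^{1/4}}{(n\epsilon)^{1/2}},\ \frac{d_1^{1/2}}{(n\epsilon)^{3/4}},\ \frac{d_1}{n\epsilon}\Big\}\Big).
\end{equation}
Without a dual variable, the best known rate \citep{arora,luw} is
\begin{equation}\label{eq:min}
\tilde O\Big(\min\Big\{\frac{d_1^{1/3}}{(n\epsilon)^{2/3}},\ \frac{d_1^{2/3}}{n\epsilon}\Big\}\Big).
\end{equation}

The methods behind \eqref{eq:min} use the fact that a difference of gradients at $x$ and $x'$ has sensitivity $O(\|x-x'\|/n)$. This fails for $\Phi$, because the maximizer depends on the data (Remark~\ref{rem:example}). One can privatize the dual iterates and pay for $d_2$. Alternatively, one can leave them hidden and give up the gain from gradient differences. We show that for large samples neither price has to be paid. Our contributions are as follows.
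\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) is the bound $\tilde O(d_1^{2/3}/(n\epsilon)+d_1^{4/3}/(n\epsilon)^{5/4})$. It needs no second derivatives, allows active dual constraints, and has no dependence on $d_2$. It improves on both \citet{zhang} and \eqref{eq:LL} when $n\epsilon\gg d_1^{12/7}$, and it matches \eqref{eq:min} when $n\epsilon\ge d_1^{8/3}$.
\item A simpler method gives $\tilde O((d_1d)^{1/3}/(n\epsilon))$ under the same assumptions (Theorem~\ref{thm:grad}). This is the bound of \citet{zhang} multiplied by $(d_1/(n\epsilon))^{1/3}$.
\item With Lipschitz Hessians and an interior maximizer, the obstacle above disappears. We then get \eqref{eq:min} for all $n,d_1,d_2$, and its first term in polynomial time (Theorem~\ref{thm:grad}).
\item We verify that the known lower bound $\Omega(\sqrt{d_1}/(n\epsilon))$ persists for bounded losses (Theorem~\ref{thm:lower}). For large samples, the remaining gap is therefore $\tilde O(d_1^{1/6})$.
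\end{enumerate}
Like the $1/(n\epsilon)$ terms in \eqref{eq:LL} and \eqref{eq:min}, our $1/(n\epsilon)$ bounds use exponential time.

\section{Related Work}
\paragraph{DP Minimax and Bilevel Optimization.}
\citet{yang} analyze private gradient descent ascent under convexity or a Polyak-\L{}ojasiewicz condition. For general NC-SC losses, \citet{zhang} and \citet{xu} use recursive gradient estimators. \citet{kornowski} gives private bilevel algorithms whose rates depend on both dimensions. \citet{lowyliu} remove the inner dimension by solving the inner problem without noise and never releasing its solution. We adopt this idea.

\paragraph{DP Nonconvex Minimization.}
The first term of \eqref{eq:min} is due to \citet{arora}, \citet{tran} and \citet{murata}. The second is due to \citet{luw}, who start a gradient method from a point chosen by the exponential mechanism \citep{mt}. The first phase of our exponential-time algorithms is a version of their warm start. Random linear tilts come from objective perturbation \citep{cms,kst}, and adding a Gaussian process to a function goes back to \citet{hall}. Our process has a data-dependent covariance, so the perturbed function cannot be released. We use it only as the score of local exponential mechanisms.

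\section{Preliminaries}
\subsection{Differential Privacy}
\begin{definition}[\citealp{dwork}]
Datasets $D,D'\in\mathcal Z^n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all neighbors and all events $E$.
\end{definition}
We take $0<\epsilon\le1$, $0<\delta\le1/2$ and $n\ge2$. Let $\Ren_a$ be the R\'enyi divergence of order $a>1$.
\begin{lemma}[\citealp{bs}]\label{lem:renyi}
\begin{enumerate}
\item[(a)] $\Ren_a(\N(m,s^2I)\|\N(m',s^2I))=a\|m-m'\|^2/(2s^2)$.
\item[(b)] If $|\log(dP/dP')|\le\epsilon_0$ everywhere, then $\Ren_a(P\|P')\le a\epsilon_0^2/2$.
\item[(c)] Post-processing does not increase $\Ren_a$. If the $t$-th conditional laws of two random sequences have divergence at most $c_t$ for every history, then the joint laws have divergence at most $\sum_tc_t$.
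\item[(d)] If $\Ren_a(P\|P')\le a\rho$ for all $a>1$, then $P(E)\le e^{\rho+2\sqrt{\rho\log(1/\delta')}}P'(E)+\delta'$ for all $E$ and $\delta'\in(0,1)$.
\end{enumerate}
\end{lemma}

\subsection{Minimax Optimization}
Let $\Y\subset\R^{d_2}$ be compact and convex, and write $w=(x,y)\in\R^{d_1}\times\Y$. Define
\[
L_D(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad \Phi_D(x)=\max_{y\in\Y}L_D(x,y),\qquad w_D(x)=(x,y_D(x)),
\]
where $y_D(x)$ is the maximizer. We drop the subscript $D$ when the dataset is fixed.
\begin{assumption}\label{as:sc}
For all $x$ and $z$, the function $f(x,\cdot;z)$ is $\mu$-strongly concave, and $|f|\le M$.
\end{assumption}
\begin{assumption}\label{as:smooth}
For all $z$, the gradient $\nabla_wf(\cdot;z)$ has norm at most $G$ and is $\ell$-Lipschitz, where $\ell\ge\mu$.
\end{assumption}
\citet{zhang} state smoothness and concavity for the average loss and use them for single records in their proofs. They assume $f\le M$ and a bounded initial gap. Our two-sided bound follows from theirs for nonnegative losses. The next assumption is used only where we say so, and not in the main theorem.
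\begin{assumption}\label{as:hess}
Each $f(\cdot;z)$ has an $\ell_2$-Lipschitz Hessian, and $y_D(x)$ is interior to $\Y$ for all $D$ and $x$.
\end{assumption}
\begin{lemma}[\citealp{lin}, Lemma 4.3]\label{lem:phi}
Let $\kappa=\ell/\mu$. Under Assumptions \ref{as:sc} and \ref{as:smooth}, the map $w_D$ is $2\kappa$-Lipschitz, $\nabla\Phi_D(x)=\nabla_xL_D(w_D(x))$, and $\nabla\Phi_D$ is $2\kappa\ell$-Lipschitz.
\end{lemma}
The symbol $\lesssim$ hides constants depending on $G,\ell,\mu,M$, and on $\ell_2$ under Assumption~\ref{as:hess}. The symbol $\tilde O$ also hides powers of $\log(nd_1/\delta)$. Neither hides any dependence on $d_2$. Closed Euclidean balls are written $B(x,r)$.

\begin{remark}\label{rem:example}
Let $f(x,y;z)=y(\sin x+z)-y^2/2$ with $\Y=[0,1]$ and $|z|\le1$. Take neighbors $D,D'$ with means $0$ and $-1/n$. Then $\Phi_D'-\Phi_{D'}'$ vanishes at $0$ and equals $(\cos x)/n$ for $x\in[2/n,1]$. So $\Phi'(x)-\Phi'(0)$ has sensitivity of order $1/n$, not $|x|/n$. The sensitivity calculation of \citet{zhang} holds the noiseless dual iterate fixed across neighbors and does not cover this effect. We do not rely on that calculation, and Theorem~\ref{thm:grad}(i) includes a separate proof of their rate.
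\end{remark}

\section{A First Improvement}
\subsection{Upper Bounds via Gradient Walks}
We measure progress by the \emph{slope at radius $r$},
\[
s_r(x)=\frac1r\Big(\Phi(x)-\min_{u\in B(x,r)}\Phi(u)\Big).
\]
Boundedness and Lemma~\ref{lem:phi} give
\begin{equation}\label{eq:slope}
\|\nabla\Phi(x)\|-\kappa\ell r\le s_r(x)\le 2M/r .
\end{equation}
Every point has a small slope at a very large radius, and a small slope at a small radius means a small gradient. Our algorithms pass from the first situation to the second by a sequence of walks.

Fix the parameters
\[
S=\lceil\log_2n\rceil,\quad \rho=\frac{\epsilon^2}{32S\log(2/\delta)},\quad \gamma=\frac{\delta}{4S},\quad \nu=n\sqrt\rho,\quad p=d_1\log\frac{nd_1}{\delta}.
\]
Up to logarithms, $\nu$ is $n\epsilon$ and $p$ is $d_1$. Also $\nu\le n$ and $p\ge d_1$. All radii belong to $\{2^{-S},2^{-S+1},\dots,2^S\}$, and all iterates belong to the grid
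\[
\Gamma=\big(n^2\sqrt{d_1}\big)^{-1}\mathbb Z^{d_1}\cap B(0,2^S).
\]
A point $x\in\Gamma$ is \emph{$r$-feasible} if $B(x,r)\subseteq B(0,2^S)$. For such $x$ and any $u\in B(x,r)$, rounding the coordinates of $u-x$ toward zero gives a point of $\Gamma\cap B(x,r)$ within $n^{-2}$ of $u$. We call this rounding $u$ toward $x$.

\begin{algorithm}[htb]
\caption{Walk from radius $R$ to radius $r$}\label{alg:walk}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$, an $R$-feasible point $x_0$, and a step rule with scale $b$.
\STATE Set $K=R/r$ and $\sigma=2c\sqrt{1+R}/\nu$.
\FOR{$t=0,\dots,K-1$}
\STATE If the rule uses hidden noise (allowed only for $r\le1$), draw $\xi_t\in\R^{d_1+d_2}$ by
\[\xi_0\sim\N(0,\sigma^2I),\qquad \xi_t\sim\N\big((1-r)\xi_{t-1},\,r(2-r)\sigma^2I\big).\]
\STATE For a gradient rule $g$, draw $\hat g_t\sim\N\big(g_D(x_t,\xi_t),\,b^2K\nu^{-2}I_{d_1}\big)$. Obtain $x_{t+1}$ by rounding $x_t-r\hat g_t/\|\hat g_t\|$ toward $x_t$.
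\STATE For a value rule $Q$, draw $x_{t+1}=u\in\Gamma\cap B(x_t,r)$ with probability proportional to $\exp(-\beta Q_D(u,\xi_t))$, where $\beta=\nu/(2b\sqrt K)$.
\ENDFOR
\RETURN $x_t$ for a uniformly random $t\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

Each $\xi_t=(\xi_t^x,\xi_t^y)$ has law $\N(0,\sigma^2I)$ and is never released. The constants $c$, and then $C$, are chosen large enough in terms of the constants in the assumptions. This section uses four rules.
\begin{itemize}
\item \textbf{Plain value:} $Q_D(u)=\Phi_D(u)$ and $b=C$.
\item \textbf{Plain gradient:} $g_D(x)=\nabla\Phi_D(x)$ and $b=C$.
\item \textbf{Tilted gradient:} $g_D(x,\xi)=\nabla_xL_D(w_D(x,\xi))+\xi^x$ and $b=C\sigma\sqrt q$ with $q=p+d_2$. Here $w_D(x,\xi)=(x,y)$ for the $y\in\Y$ that maximizes $L_D(x,y)+\langle\xi^y,y\rangle$.
\item \textbf{Additive gradient}, only under Assumption~\ref{as:hess}: $g_D(x,\xi)=\nabla\Phi_D(x)+\xi^x$ and $b=C\sigma\sqrt q$ with $q=p$.
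\end{itemize}
A \emph{schedule} is a data-independent sequence of radii $r_0>\dots>r_k$ with a rule for each consecutive pair. It starts at $0$, runs the $k\le2S$ walks in order with fresh randomness, and passes each output to the next walk. The last output is $\xp$.

\begin{theorem}\label{thm:priv1}
Under Assumptions \ref{as:sc} and \ref{as:smooth}, every schedule built from these rules is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{theorem}\label{thm:grad}
Suppose Assumptions \ref{as:sc} and \ref{as:smooth} hold. Put $d_*=d_1$ if Assumption~\ref{as:hess} also holds, and $d_*=d$ otherwise. There are $(\epsilon,\delta)$-DP algorithms such that, for every dataset,
\[
\text{(i)}\quad \E\|\nabla\Phi(\xp)\|\le\tilde O\Big(\frac{d_*^{1/3}}{(n\epsilon)^{2/3}}\Big),\qquad\qquad
\text{(ii)}\quad \E\|\nabla\Phi(\xp)\|\le\tilde O\Big(\frac{(d_1d_*)^{1/3}}{n\epsilon}\Big).
\]
The algorithm in (i) uses polynomially many gradients, projections onto $\Y$ and arithmetic operations.
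\end{theorem}

\noindent\textbf{Technical Overview.} A walk stays in $B(x_0,R)$, so its total descent is at most $Rs_R(x_0)$. If each step nearly minimizes $\Phi$ on its ball, the average of $s_r(x_t)$ is not much larger than $s_R(x_0)$. For privacy, most of the effect of one record can be cancelled by shifting $\xi_t$. The required shift changes slowly along the walk, so its privacy cost grows with the length $R$ instead of the number of steps $K$. The fresh randomness in each step hides what is left.

\subsection{A Lower Bound for Bounded Losses}
The lower bounds of \citet{arora} and \citet{zhang} use a convex loss that is unbounded on $\R^{d_1}$. A periodic loss gives the same reduction from mean estimation inside our class.
\begin{theorem}\label{thm:lower}
Let $\delta=o(1/n)$. There is a loss satisfying Assumptions \ref{as:sc} and \ref{as:smooth} with $\mu=1$ and $G=\ell=M=2$ for which every $(\epsilon,\delta)$-DP algorithm has $\E\|\nabla\Phi(\xp)\|=\Omega(\min\{1,\sqrt{d_1}/(n\epsilon)\})$ on some dataset.
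\end{theorem}

\section{Improved Rate via Tilted Value Walks}
The tilted gradient rule can move the maximizer by about $\sigma\sqrt{d_2}$, which is why $d_2$ appears in Theorem~\ref{thm:grad}. We now remove $d_2$ without Assumption~\ref{as:hess}.

\medskip\noindent\textbf{Main Idea:} Replacing one record adds a smooth function $h$ of size $O(1/n)$ to $L_D$. Up to $O(n^{-2})$, it adds $h(w_D(u))$ to $\Phi_D(u)$. On a ball of radius $r$ this change need not be nearly affine in $u$, since $w_D$ is only Lipschitz. It is, however, affine in $w_D(u)$ up to $O(r^2/n)$. We therefore add a random linear function of the \emph{unperturbed} point $w_D(u)$.
\begin{itemize}
\item \textbf{Tilted value:} $Q_D(u,\xi)=\Phi_D(u)+\langle\xi,w_D(u)\rangle$ and $b=C(r^2+\sigma\sqrt p)$.
\end{itemize}
The noise has $d_1+d_2$ coordinates, but it is evaluated only on a Lipschitz image of a $d_1$-dimensional grid. It therefore changes slopes by only $O(\sigma\sqrt p)$.

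A gradient step on $Q_D$ would involve the Jacobian of $w_D$, which one record can change by a constant. The values of $Q_D$ involve only $w_D$, which one record changes by $O(1/n)$. This is why we step with the exponential mechanism. Its error is proportional to $p$ instead of $\sqrt p$. We can afford this because, after $\xi$ is shifted, the score has sensitivity only $O((r^2+\sigma\sqrt p)/n)$.

\medskip\noindent\textbf{Algorithm Layout:} For $a\in[1/n,n]$, let $[a]$ be the power of two in $[a,2a)$. To \emph{halve} from $R$ to $r$ is to run the walks $R\to R/2\to\dots\to r$. A phase whose two radii coincide is skipped. Algorithm~\ref{alg:main} has four phases. The first is a warm start, and the second makes many short steps. The third shrinks the radius for as long as value steps remain accurate. The fourth finishes with a few gradient steps.

\begin{algorithm}[htb]
\caption{Tilted Value Walk}\label{alg:main}
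\begin{algorithmic}[1]
\STATE If $\nu<p$, return $0$. Otherwise set $\alpha=p^{2/3}/\nu$ and
\[R_1=[p^{1/3}],\qquad R_2=[\sqrt\alpha\,],\qquad R_3=[p^{5/6}/\nu],\qquad R_4=[\alpha].\]
\STATE Phase 1: starting at $0$, halve from $2^S$ to $R_1$ with the plain value rule.
\STATE Phase 2: run one walk from $R_1$ to $R_2$ with the tilted value rule.
\STATE Phase 3: halve from $R_2$ to $R_3$ with the tilted value rule.
\STATE Phase 4: run one walk from $R_3$ to $R_4$ with the plain gradient rule.
\RETURN the last output $\xp$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:priv2}
Under Assumptions \ref{as:sc} and \ref{as:smooth}, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:sc} and \ref{as:smooth}, for every $d_2$, every compact convex $\Y\subset\R^{d_2}$ and every dataset, the output of Algorithm~\ref{alg:main} satisfies
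\[
\E\|\nabla\Phi(\xp)\|\lesssim S\Big(\frac{p^{2/3}}{\nu}+\frac{p^{4/3}}{\nu^{5/4}}\Big)
=\tilde O\Big(\frac{d_1^{2/3}}{n\epsilon}+\frac{d_1^{4/3}}{(n\epsilon)^{5/4}}\Big).
\]
In particular, the bound is $\tilde O(d_1^{2/3}/(n\epsilon))$ when $n\epsilon\ge d_1^{8/3}$.
\end{theorem}

\begin{remark}
If a dual point is also wanted, reserve half of the privacy budget, add Gaussian noise to $y_D(\xp)$, and project onto $\Y$. The sensitivity is at most $2G/(\mu n)$ by Lemma~\ref{lem:stab}, so the expected error in $y$ is $\tilde O(\sqrt{d_2}/(n\epsilon))$. The bound on $\|\nabla\Phi(\xp)\|$ changes only by a constant factor.
\end{remark}

\section{Conclusions}
Private NC-SC minimax optimization admits the best known rate of private minimization over the primal variable in two cases. One is $n\epsilon\ge d_1^{8/3}$, with only first-order smoothness. The other is Assumption~\ref{as:hess}, at every sample size. Without Assumption~\ref{as:hess}, we improve the bound of \citet{zhang} for all $n\epsilon\gg d_1$, but not for $n\epsilon\le d_1$. We leave open whether the threshold $d_1^{8/3}$ can be lowered, and whether the factor $d_1^{1/6}$ between Theorems \ref{thm:lower} and \ref{thm:main} can be removed.

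\appendix
\section{Proofs of Theorems}
\subsection{Auxiliary Lemmas}
In every walk, $K\le4^S\le4n^2$ and $r\ge1/(2n)$. Also $|\Gamma|\le(4n^3\sqrt{d_1}+1)^{d_1}$. Hence
\begin{equation}\label{eq:sizes}
\log(|\Gamma|K/\gamma)\lesssim p,\qquad 1/n\lesssim\sigma,\qquad 1/n\lesssim r.
\end{equation}
For $t\le K-1$ we have $B(x_t,r)\subseteq B(x_0,R)$. So these iterates are $r$-feasible, and schedules are well defined.

For neighbors $D,D'$, put $h=L_{D'}-L_D$. Then $|h|\le2M/n$, $\|\nabla h\|\le2G/n$, and $\nabla h$ is $(2\ell/n)$-Lipschitz.

\begin{lemma}\label{lem:stab}
(a) Let $A,A'$ be differentiable and $\mu$-strongly concave on $\Y$, with maximizers $y,y'$. Then $\|y-y'\|\le\|\nabla A'(y)-\nabla A(y)\|/\mu$.

(b) For neighbors $D,D'$ and every $x$,
\[
\|w_{D'}(x)-w_D(x)\|\le\frac{2G}{\mu n},\qquad
\|\nabla\Phi_{D'}(x)-\nabla\Phi_D(x)\|\le\frac{4\kappa G}{n},
\]
\[
0\le\Phi_{D'}(x)-\Phi_D(x)-h(w_D(x))\le\frac{2G^2}{\mu n^2}.
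\]
\end{lemma}
\begin{proof}
(a) Optimality gives $\langle\nabla A(y),y'-y\rangle\le0$ and $\langle\nabla A'(y'),y-y'\rangle\le0$. Therefore
\[
\mu\|y-y'\|^2\le\langle\nabla A'(y)-\nabla A'(y'),y'-y\rangle\le\langle\nabla A'(y)-\nabla A(y),y'-y\rangle.
\]
(b) The first bound follows from (a). By Lemma~\ref{lem:phi}, the gradients then differ by at most $2G/n+2\ell G/(\mu n)$. For the last line, evaluating $L_{D'}$ at $w_D(x)$ gives the lower bound. If $y\in\Y$ is at distance $s$ from $y_D(x)$, then
\[
L_{D'}(x,y)\le\Phi_D(x)-\frac{\mu s^2}2+h(w_D(x))+\frac{2Gs}n.
\]
Maximizing over $s$ gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\xi\sim\N(0,\sigma^2I_m)$, let $e_1,\dots,e_N$ be fixed vectors of norm at most one, and let $0<\theta<1$. Then $\E\max_j|\langle\xi,e_j\rangle|\le\sigma\sqrt{2\log(2N)}$. Each of the bounds
\[
\max_j|\langle\xi,e_j\rangle|\le\sigma\sqrt{2\log(2N/\theta)},\qquad \|\xi\|\le\sigma\big(\sqrt m+\sqrt{2\log(1/\theta)}\big)
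\]
holds with probability at least $1-\theta$.
\end{lemma}
These are the standard Gaussian maximal and concentration inequalities.

\subsection{Proof of Theorem \ref{thm:priv1}}
Fix an ordered pair of neighbors $D,D'$. Let $\mathcal K_D(x,\xi)$ be the law of the next iterate given the current iterate $x$ and the hidden noise $\xi$. A \emph{shift} is a map $v:\R^{d_1}\to\R^{d_1+d_2}$ that is bounded in norm by $c/n$ and is $(c/n)$-Lipschitz. It appears only in the analysis and may depend on $D$ and $D'$.

\begin{lemma}\label{lem:shift}
Suppose there are a shift $v$ and a set $\mathcal G$ of $\N(0,\sigma^2I)$-measure at least $1-\gamma/K$ such that
\begin{equation}\label{eq:cond}
\Ren_a\big(\mathcal K_D(x,\xi)\,\big\|\,\mathcal K_{D'}(x,\xi-v(x))\big)\le\frac{a\rho}{2K}
\end{equation}
for all $a>1$, all $\xi\in\mathcal G$ and all $r$-feasible $x$. Fix an $R$-feasible start, and let $P_D,P_{D'}$ be the output laws of the walk. Then there is a law $\tilde P$ on $r$-feasible points with $\mathrm{TV}(P_D,\tilde P)\le\gamma$ and $\Ren_a(\tilde P\|P_{D'})\le a\rho$ for all $a>1$.
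\end{lemma}
\begin{proof}
Modify the run on $D$ as follows: whenever $\xi_t\notin\mathcal G$, draw $x_{t+1}$ from $\mathcal K_{D'}(x_t,\xi_t-v(x_t))$. Let $\tilde P$ be the resulting output law. Each $\xi_t$ has law $\N(0,\sigma^2I)$, so a modification occurs with probability at most $\gamma$.

Put $U_t=\xi_t$ in the modified run, and $U_t=\xi_t+v(x_t)$ in the run on $D'$. We compare the two laws of $(U_0,x_1,U_1,\dots,U_{K-1},x_K)$. In both runs, the history before $U_t$ determines $\xi_0,\dots,\xi_{t-1}$.

The two laws of $U_0$ are Gaussians with covariance $\sigma^2I$ whose means differ by at most $c/n$. For $t\ge1$ and a common history, the two laws of $U_t$ are Gaussians with covariance $r(2-r)\sigma^2I\succeq r\sigma^2I$. Their means differ by
\[
\|v(x_t)-(1-r)v(x_{t-1})\|\le\|v(x_t)-v(x_{t-1})\|+r\|v(x_{t-1})\|\le2cr/n.
\]
By Lemma~\ref{lem:renyi}(a), these steps contribute at most
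\[
\frac{ac^2(1+4Kr)}{2n^2\sigma^2}=\frac{a\rho\,(1+4R)}{8(1+R)}\le\frac{a\rho}2
\]
in total. Given a common history that includes $U_t$, the two laws of $x_{t+1}$ coincide if $U_t\notin\mathcal G$, and satisfy \eqref{eq:cond} otherwise. These $K$ steps contribute at most $a\rho/2$. Lemma~\ref{lem:renyi}(c) completes the proof.
\end{proof}

For a rule without hidden noise, \eqref{eq:cond} gives the same conclusion directly, with $\tilde P=P_D$ and no restriction on $r$.

Either of the following conditions implies \eqref{eq:cond}:
\begin{align}
&\|g_{D'}(x,\xi-v(x))-g_D(x,\xi)\|\le b/n, \label{eq:gsens}\\
&|Q_{D'}(u,\xi-v(x))-Q_D(u,\xi)-\lambda|\le b/n\quad\text{for all }u\in\Gamma\cap B(x,r), \label{eq:vsens}
\end{align}
where $\lambda$ does not depend on $u$. For \eqref{eq:gsens}, apply Lemma~\ref{lem:renyi}(a). Under \eqref{eq:vsens}, the constant $\lambda$ cancels on normalization. The log-likelihood ratio is then at most $2\beta b/n=\sqrt{\rho/K}$ in absolute value, and Lemma~\ref{lem:renyi}(b) applies. We now check the four rules.

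\emph{Plain rules.} We have $|\Phi_{D'}-\Phi_D|\le2M/n$, and Lemma~\ref{lem:stab}(b) bounds the difference of the gradients.

\emph{Tilted gradient.} Take
\begin{equation}\label{eq:v}
v(x)=\nabla h(w_D(x)).
\end{equation}
This is a shift if $c\ge\max\{2G,4\kappa\ell\}$. Let $w=w_D(x,\xi)$, $w'=w_{D'}(x,\xi-v(x))$ and $e=\nabla h(w)-v(x)$. Lemma~\ref{lem:stab}(a) gives $\|w-w_D(x)\|\le\|\xi\|/\mu$, so $\|e\|\le2\kappa\|\xi\|/n$. The gradients of the two tilted dual objectives differ at $w$ by $e^y$, so $\|w'-w\|\le\|e\|/\mu$. Consequently
\[
\|g_{D'}(x,\xi-v(x))-g_D(x,\xi)\|=\|\nabla_xL_{D'}(w')-\nabla_xL_{D'}(w)+e^x\|\le(\kappa+1)\|e\|\lesssim\|\xi\|/n.
\]
By Lemma~\ref{lem:gauss} and \eqref{eq:sizes}, $\|\xi\|\lesssim\sigma\sqrt{p+d_2}$ on a set $\mathcal G$ of measure at least $1-\gamma/K$. This gives \eqref{eq:gsens}.

\emph{Additive gradient.} Take $v=(\nabla\Phi_{D'}-\nabla\Phi_D,\,0)$, so that the left side of \eqref{eq:gsens} is zero. Lemma~\ref{lem:stab}(b) bounds $\|v\|$, and it remains to bound its Lipschitz constant. Under Assumption~\ref{as:hess}, the implicit function theorem gives
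\[
\nabla^2\Phi_D(x)=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx},\qquad H=\nabla^2L_D(w_D(x)).
\]
Here $\|H\|\le\ell$ and $\|H_{yy}^{-1}\|\le1/\mu$. The same holds for the matrix $H'$ of $D'$, and $\|H-H'\|\le2\ell/n+2\ell_2G/(\mu n)$. Changing one factor at a time yields
\[
\|\nabla^2\Phi_D(x)-\nabla^2\Phi_{D'}(x)\|\le(1+\kappa)^2\|H-H'\|\lesssim1/n.
\]
So $v$ is a shift when $c$ is large enough.

\emph{Composition.} A schedule has at most $2S$ walks. Replace each walk on $D$ by its modified law $\tilde P$. This changes the output law by at most $2S\gamma=\delta/2$ in total variation. By Lemma~\ref{lem:renyi}(c), the new output law has divergence at most $2Sa\rho$ from the output law on $D'$. Since $2S\rho+2\sqrt{2S\rho\log(2/\delta)}\le\epsilon$, Lemma~\ref{lem:renyi}(d) with $\delta'=\delta/2$ gives $(\epsilon,\delta)$-DP. \qed

\subsection{Proof of Theorem \ref{thm:grad}}
Say that a walk has \emph{error} $\eta$ if, for every $R$-feasible start and every $t<K$,
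\[
\E\Big[\Phi(x_{t+1})-\min_{B(x_t,r)}\Phi\Big]\le\eta r.
\]
\begin{lemma}\label{lem:zoom}
If the walks of a schedule $r_0>\dots>r_k$ have errors $\eta_1,\dots,\eta_k$, then
\[
\E\|\nabla\Phi(\xp)\|\le\frac{2M}{r_0}+\sum_{j=1}^k\eta_j+\kappa\ell r_k.
\]
\end{lemma}
\begin{proof}
In one walk, $r\,\E s_r(x_t)\le\E[\Phi(x_t)-\Phi(x_{t+1})]+\eta r$. Sum over $t$ and divide by $Kr=R$. Since $x_K\in B(x_0,R)$, this gives
\[
\frac1K\sum_{t=0}^{K-1}\E s_r(x_t)\le s_R(x_0)+\eta.
\]
The left side is the expected slope of the output. Apply this to each walk, conditionally on its start, and use \eqref{eq:slope} at both ends of the schedule.
\end{proof}

\begin{lemma}\label{lem:err}
The errors of the four rules satisfy
\begin{align*}
\text{plain value:}\quad&\eta\lesssim p\sqrt K/(\nu r)+1/n,\\
\text{plain gradient:}\quad&\eta\lesssim\sqrt{Kp}/\nu+r,\\
\text{tilted or additive gradient:}\quad&\eta\lesssim\sigma\sqrt q\,\big(1+\sqrt{Kp}/\nu\big)+r.
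\end{align*}
\end{lemma}
\begin{proof}
The function $\Phi$ is $G$-Lipschitz. So rounding to the grid adds at most $Gn^{-2}/r\le2G/n$ to $\eta$.

If $\pi\propto e^{-\beta Q}$ on a finite set, then $\beta(Q(u)-\min Q)\le\log(1/\pi(u))$. Averaging over $u\sim\pi$ and bounding the entropy shows that every value step satisfies
\begin{equation}\label{eq:gibbs}
\E[Q_D(x_{t+1},\xi_t)\mid x_t,\xi_t]-\min_{u\in\Gamma\cap B(x_t,r)}Q_D(u,\xi_t)\le\frac{\log|\Gamma|}{\beta}\lesssim\frac{bp\sqrt K}{\nu}.
\end{equation}
This proves the first bound.

For a gradient step, put $\Delta_t=\|\hat g_t-\nabla\Phi(x_t)\|$. Smoothness gives
\begin{align*}
\Phi(x_t-r\hat g_t/\|\hat g_t\|)&\le\Phi(x_t)-r\|\nabla\Phi(x_t)\|+2r\Delta_t+\kappa\ell r^2,\\
\min_{B(x_t,r)}\Phi&\ge\Phi(x_t)-r\|\nabla\Phi(x_t)\|-\kappa\ell r^2.
\end{align*}
Hence $\eta\lesssim\max_t\E\Delta_t+r$. The fresh Gaussian noise contributes at most $b\sqrt{Kd_1}/\nu$ to $\E\Delta_t$. The hidden noise contributes at most $(1+\kappa)\E\|\xi_t\|$ for the tilted rule and $\E\|\xi_t^x\|$ for the additive rule. In both cases this is $\lesssim\sigma\sqrt q$.
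\end{proof}

Use the additive rule under Assumption~\ref{as:hess}, and the tilted gradient rule otherwise. In either case $p\le q=\tilde O(d_*)$. We may assume that the target $\alpha$ below is at most $1$, since otherwise the output $0$ suffices.

\emph{Part (i).} Let $\alpha=(\sqrt q/\nu)^{2/3}$, which is at least $1/n$. Run one walk from $[1/\alpha]$ to $[\alpha]$. Then $\sigma\sqrt q\lesssim\alpha$ and $K\le2/\alpha^2$, so $\sqrt{Kp}/\nu\lesssim\sqrt\alpha$. Lemmas \ref{lem:zoom} and \ref{lem:err} give $\E\|\nabla\Phi(\xp)\|\lesssim\alpha$.

The assumptions force $\Y$ to have diameter at most $2G/\mu$. Projected gradient ascent therefore solves each inner problem to distance $n^{-2}$ in $\lesssim\log n$ iterations. Using these approximate solutions changes $g_D$ by at most $\ell n^{-2}$. By \eqref{eq:sizes}, both \eqref{eq:gsens} and Lemma~\ref{lem:err} remain valid for $C$ large enough. This proves the claim on running time.

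\emph{Part (ii).} Let $\alpha=(pq)^{1/3}/\nu$. Suppose first that $q\le p^2$. Then $1\le p^{2/3}q^{-1/3}\le(pq)^{1/3}\le n$, and we set $R=[p^{2/3}q^{-1/3}]$. Halve from $2^S$ to $R$ with the plain value rule. Each of these walks has error $\lesssim p/(\nu R)+1/n\lesssim\alpha$. Then run one gradient walk from $R$ to $[\alpha]$. For this walk,
\[
\sigma\sqrt q\lesssim\frac{\sqrt{Rq}}{\nu}\lesssim\alpha,\qquad \frac{\sqrt{Kp}}\nu\le\frac{\sqrt{Rq}}{\nu\sqrt\alpha}\lesssim\sqrt\alpha.
\]
Lemmas \ref{lem:zoom} and \ref{lem:err} give $\E\|\nabla\Phi(\xp)\|\lesssim S\alpha$.

If $q>p^2$, then $p/\nu\le\alpha$, and we follow \citet{lowyliu}. Draw $x\in\Gamma$ with probability proportional to $\exp(-\nu\|\nabla\Phi(x)\|/(8\kappa G))$. By Lemma~\ref{lem:stab}(b), this is $(\sqrt\rho,0)$-DP, and $\sqrt\rho\le\epsilon$. A minimizer of $\Phi(x)+2M\|x\|/n$ lies in $B(0,n)$ and satisfies $\|\nabla\Phi(x)\|\le2M/n$. Rounding it shows that $\min_\Gamma\|\nabla\Phi\|\lesssim1/n$. As in \eqref{eq:gibbs}, the expected gradient norm is then $\lesssim p/\nu$. \qed

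\subsection{Proof of Theorem \ref{thm:lower}}
Let $\mathcal Z=\{-1,1\}^{d_1}$, let $\Y$ be the unit ball, and write $\theta_j=\sqrt{d_1}\,x_j$. The loss
\[
f(x,y;z)=\frac1{d_1}\sum_{j=1}^{d_1}(\cos\theta_j+z_j\sin\theta_j)-\frac12\|y\|^2
\]
satisfies the assumptions with the stated constants. If $\bar z$ is the mean of the dataset, then $\sqrt{d_1}\,\partial_j\Phi(x)=\bar z_j\cos\theta_j-\sin\theta_j$.

Let $\hat z_j(x)$ be $\tan\theta_j$ clipped to $[-1,1]$, with $\hat z_j=1$ if $\cos\theta_j=0$. If $|\tan\theta_j|\le2$, then $|\bar z_j\cos\theta_j-\sin\theta_j|\ge|\hat z_j-\bar z_j|/\sqrt5$. Otherwise the left side is at least $1/\sqrt5$, while $|\hat z_j-\bar z_j|\le2$. Hence
\[
\|\nabla\Phi(x)\|\ge\frac{\|\hat z(x)-\bar z\|}{2\sqrt{5d_1}}.
\]
By \citet[Lemma 5.1]{bst}, for $\delta=o(1/n)$ every $(\epsilon,\delta)$-DP estimator of $\bar z/\sqrt{d_1}$ has, on some dataset, error $\Omega(\min\{1,\sqrt{d_1}/(n\epsilon)\})$ with probability at least $1/3$. Apply this to $\hat z(\xp)/\sqrt{d_1}$. \qed

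\subsection{Proof of Theorem \ref{thm:priv2}}
The case $\nu<p$ is trivial. If $\nu\ge p$, then
\[
n\ge p^{1/3}\ge1\ge\sqrt\alpha\ge p^{5/6}/\nu\ge\alpha\ge1/n.
\]
So Algorithm~\ref{alg:main} is a schedule, and it uses hidden noise only with step radii at most $1$. By the proof of Theorem~\ref{thm:priv1}, it suffices to verify \eqref{eq:vsens} for the tilted value rule.

Take the shift $v$ from \eqref{eq:v}, and put $e(u)=w_{D'}(u)-w_D(u)$. These vectors do not depend on $\xi$, and $\|e(u)\|\le2G/(\mu n)$. By Lemma~\ref{lem:gauss}, the set
\[
\mathcal G=\Big\{\xi:\ \max_{u\in\Gamma}|\langle\xi,e(u)\rangle|\le\frac{2G\sigma}{\mu n}\sqrt{2\log(2|\Gamma|K/\gamma)}\Big\}
\]
has measure at least $1-\gamma/K$. For $\xi\in\mathcal G$ and $u\in\Gamma\cap B(x,r)$, write
\begin{align*}
Q_{D'}(u,\xi-v(x))-Q_D(u,\xi)
={}&\big[\Phi_{D'}(u)-\Phi_D(u)-h(w_D(u))\big]\\
&+\big[h(w_D(u))-\langle v(x),w_D(u)\rangle\big]\\
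&+\langle\xi-v(x),e(u)\rangle.
\end{align*}
The first term lies in $[0,2G^2/(\mu n^2)]$ by Lemma~\ref{lem:stab}(b).

Let $\lambda$ be the value of the second term at $u=x$. Since $v(x)=\nabla h(w_D(x))$, smoothness of $h$ shows that the second term differs from $\lambda$ by at most
\[
\frac\ell n\|w_D(u)-w_D(x)\|^2\le\frac{4\kappa^2\ell r^2}{n}.
\]

The third term has absolute value $\lesssim\sigma\sqrt p/n+n^{-2}$, by the definition of $\mathcal G$ and \eqref{eq:sizes}.

Since $1/n\lesssim\sigma$, the sum differs from $\lambda$ by $\lesssim(r^2+\sigma\sqrt p)/n$. This is \eqref{eq:vsens} when $C$ is large enough. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\begin{lemma}\label{lem:tv}
A walk with the tilted value rule has error
\[
\eta\lesssim\sigma\sqrt p+\frac{p\sqrt K}{\nu}\Big(r+\frac{\sigma\sqrt p}{r}\Big).
\]
\end{lemma}
\begin{proof}
The iterate $x_t$ is correlated with $\xi_t$, so we use a bound that is uniform over the grid. Define
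\[
W(\xi)=\max_{u,u'\in\Gamma,\ u\ne u'}\frac{|\langle\xi,w_D(u)-w_D(u')\rangle|}{2\kappa\|u-u'\|}.
\]
Lemmas \ref{lem:phi} and \ref{lem:gauss} and \eqref{eq:sizes} give $\E W(\xi_t)\lesssim\sigma\sqrt p$. Let $u_t$ minimize $\Phi$ over $\Gamma\cap B(x_t,r)$. Since $\|x_{t+1}-u_t\|\le2r$,
\[
\Phi(x_{t+1})-\Phi(u_t)\le Q_D(x_{t+1},\xi_t)-Q_D(u_t,\xi_t)+4\kappa rW(\xi_t).
\]
Take expectations, apply \eqref{eq:gibbs} with $b=C(r^2+\sigma\sqrt p)$, and divide by $r$. Passing from the grid to the whole ball adds at most $2G/n\lesssim\sigma$.
\end{proof}

If $\nu<p$, then $p^{4/3}/\nu^{5/4}\ge1$, and the theorem follows from $\|\nabla\Phi(0)\|\le G$. Assume now that $\nu\ge p$, and recall that $\alpha=p^{2/3}/\nu$. We bound the error of each walk.

\emph{Phase 1.} Here $K=2$ and $r\ge p^{1/3}$. Lemma~\ref{lem:err} gives $\eta\lesssim p/(\nu p^{1/3})+1/n\lesssim\alpha$.

\emph{Phase 2.} Here $\sigma\lesssim p^{1/6}/\nu$, so $\sigma\sqrt p\lesssim\alpha$. Also $\sqrt\alpha\le r<2\sqrt\alpha$ and $K\le2p^{1/3}\alpha^{-1/2}$. Lemma~\ref{lem:tv} gives
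\[
\eta\lesssim\alpha+\frac p\nu\cdot p^{1/6}\alpha^{-1/4}\cdot\alpha^{1/2}=\alpha+\frac{p^{4/3}}{\nu^{5/4}}.
\]

\emph{Phase 3.} Here $K=2$ and $R\le1$, so $\sigma\lesssim1/\nu$. Also $p^{5/6}/\nu\le r\le\sqrt\alpha$. Lemma~\ref{lem:tv} gives
\[
\eta\lesssim\frac{\sqrt p}\nu+\frac p\nu\big(\sqrt\alpha+p^{-1/3}\big)\lesssim\alpha+\frac{p^{4/3}}{\nu^{3/2}}.
\]

\emph{Phase 4.} Here $K\le2p^{1/6}$ and $r<2\alpha$. Lemma~\ref{lem:err} gives $\eta\lesssim p^{7/12}/\nu+\alpha\lesssim\alpha$.

There are at most $2S$ walks. The first radius is at least $n$, and the last is less than $2\alpha$. Lemma~\ref{lem:zoom} therefore yields
\[
\E\|\nabla\Phi(\xp)\|\lesssim S\Big(\frac{p^{2/3}}{\nu}+\frac{p^{4/3}}{\nu^{5/4}}\Big).
\]
Substituting the definitions of $S$, $p$ and $\nu$ completes the proof. \qed

\end{document}
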